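\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf A Short Proof of Gaussian Approximation for Two-Sample
U-Statistics with Application in Robust Model Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
Rank sums make it possible to compare many predictive models when the losses
have heavy tails. \citet{cai} justified such comparisons through a Gaussian
approximation theorem for high dimensional two-sample U-statistics. We give a
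short, self-contained proof of that theorem and of the resulting coverage
guarantee, and the exponent in the error bound improves from $1/8$ to $1/6$ up
to logarithms. The key observation is that, for the logistic test function, the
error of a Lindeberg replacement is cancelled by one small constant translation,
which does not depend on the dimension. The same inequality handles the linear
part of the statistic, its degenerate part, and the bootstrap. No high
dimensional central limit theorem, anti-concentration inequality, Gaussian
comparison theorem or U-statistic maximal inequality is assumed.

\vspace{9pt}
\noindent{\it Key words and phrases:} High-dimensional data; Lindeberg method;
Model selection; U-statistics.

\section{Introduction}

Cross-validation returns one model even when the data cannot separate it from
its competitors. \citet{lei} proposed reporting a set of models that contains
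the best one with prescribed probability. His procedure compares average losses
and therefore needs tail conditions. \citet{cai} removed these conditions by
comparing ranks. The test statistic then becomes the minimum of many two-sample
U-statistics, and its validity rests on a Gaussian approximation whose error
grows only logarithmically with their number.

Approximations of this kind were developed for independent sums by
\citet{cck13,cck17} and for one-sample U-statistics by \citet{chen}. The usual
argument separates the statistic into a linear part and a degenerate part. In
\citet{cai}, the degenerate part is bounded by a randomization inequality,
Hoeffding's inequality and the Hanson--Wright inequality. The linear part is
referred to the central limit theorem and the anti-concentration bound of
\citet{cck13}, and the bootstrap to the comparison theorem of \citet{cck15}.

Other routes are available. \citet{imai} obtain much more general results from
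exchangeable pairs and new maximal inequalities. One can also view a U-statistic
as a martingale, as in \citet{hall}, and apply the method of \citet{lindeberg} to
a smooth maximum, as in \citet{chatterjee} and \citet{belloni}. This requires
bounds on three derivatives of the test function and a separate
anti-concentration theorem, and adding up the replacement errors gives the
exponent $1/8$. The exponent $1/6$ of \citet{cck17} comes from an additional
recursive argument. Optimal rates have recently been reached, with far longer
proofs, by \citet{cckk} and \citet{he} for independent sums and by \citet{su} for
martingales.

In this paper, we derive the Gaussian approximation and the coverage guarantee,
Theorems 3.1 and 2.1 of \citet{cai}, from two short calculations with the
function
\[
\psi(x)=\frac{1}{1+e^{x_1}+\dots+e^{x_p}}.
\]
The first uses three terms of a geometric series to show that a replacement can
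be paid for by a translation. The second uses one integration by parts to bound
the effect of a translation under a Gaussian law. There are no derivative tensors
to estimate and no recursion to solve, and the maximum of the degenerate part is
never bounded.

Several ingredients are borrowed. The martingale form of Lindeberg's method is
classical. Smoothing by $\psi$ goes back to \citet{mcfadden} and is central in
\citet{cckk} and \citet{he}. These two papers and \citet{su} are the closest in
method: they absorb Taylor errors by a correction of fixed sign, built from an
entropy of the derivatives of the smoothed test function. Our second calculation
is a smoothed form of the inequality of \citet{nazarov}, and a proof of that
inequality by softmax weights and integration by parts appears in
\citet{intrinsic}. Our contribution is the observation that a constant
translation is correction enough (Lemma \ref{lem:swap}), and the short complete
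proof that follows from it. We claim no novelty for the exponent $1/6$, which
\citet{chen} obtained for one-sample U-statistics.

\section{Methodology}\label{sec:method}

\subsection{Preliminary}

We recall the sample splitting procedure of \citet{cai}. There are $M=p+1\ge2$
models $\wh f_j$ fitted on a training sample, and all probabilities are
conditional on these fits. They are evaluated with a loss $\ell$ on $n\ge2$
further i.i.d.\ observations $(X_i,Y_i)$. Fix a model $m$, label its competitors
$1,\dots,p$, and put
\[
U_i=\ell(\wh f_m(X_i),Y_i),\qquad
V_i=\big(\ell(\wh f_j(X_i),Y_i)\big)_{j\le p},\qquad
h_j(u,v)=\I\{u<v_j\}-\tfrac12 .
\]
With $h=(h_1,\dots,h_p)^\top$ and $\mu=\E h(U_1,V_2)$, the hypothesis that model
$m$ is optimal reads $\min_j\mu_j\ge0$.

\subsection{The Gaussian multiplier bootstrap algorithm}

\begin{itemize}
\item[1.] Compute the rank sums and their estimated projections,
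\[
\wh\mu=\frac1{n^2}\sum_{i,k=1}^n h(U_i,V_k),\qquad
\wh g_i=\frac1n\sum_{k=1}^n\{h(U_i,V_k)+h(U_k,V_i)\}-2\wh\mu .
\]
\item[2.] Draw independent standard normal $e_1,\dots,e_n$ and set
$Z^*=n^{-1/2}\sum_i e_i\wh g_i$. Given the data, $Z^*\sim N(0,\wh\Gamma)$ with
$\wh\Gamma=n^{-1}\sum_i\wh g_i\wh g_i^\top$.
\item[3.] Retain model $m$ if
$\wh p=\P(\min_jZ_j^*<\sqrt n\min_j\wh\mu_j\mid\text{data})$ is at least
$\alpha$.
\end{itemize}
As in \citet{cai}, the Monte Carlo error in evaluating $\wh p$ is disregarded.

\begin{remark}\label{rem:alg}
The matrix $\wh\Gamma$ is the estimator (3.9) of \citet{cai}, so $\wh p$ is the
$p$-value analyzed in the proof of Theorem 2.1 there. The algorithm displayed in
Section 2.4 of that paper omits the terms $h(U_k,V_i)$. Section
\ref{sec:example} shows that they are needed.
\end{remark}

\subsection{Consistency analysis}

Let $\sigma^2$ be the smallest diagonal entry of the asymptotic covariance matrix
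$\Gamma$ of $\sqrt n(\wh\mu-\mu)$, defined in \eqref{eq:gamma} below, and write
\[
\eps_n=\frac{\sqrt{2\log(2p)}\,\log^{2/3}(np)}{n^{1/6}} .
\]

\begin{theorem}\label{thm:cover}
Suppose that $\min_j\mu_j\ge0$ and $\sigma>0$. There is an absolute constant $C$
such that, for every $\alpha\in(0,1)$,
\[
\P(\wh p\le\alpha)\le\alpha+C\eps_n/\sigma .
\]
\end{theorem}

The corresponding bound of \citet{cai} is
\[
\alpha+C_1(\log N)^{5/6}n^{-1/6}+Cn^{-K_1}(\log p)^7+N^{-1},
\qquad N=\max\{n,p\},
\]
with an exponent $K_1\le1/8$ specified in the proof. For $p\ge2$ we have
$\log(np)\le3\log n\log p$, and hence
\begin{equation}\label{eq:compare}
\eps_n\le C(\log n)^{2/3}n^{-1/6}(\log p)^{7/6}\le C'n^{-1/8}(\log p)^7 .
\end{equation}
For $p=1$ we have $\eps_n\le C(\log n)^{5/6}n^{-1/6}$. Theorem \ref{thm:cover}
therefore implies the earlier bound for all $n$ and $p$. The condition
$\sigma>0$ is not an added assumption: \citet{cai} takes $\Gamma$ positive
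definite, and the constants there depend on $\sigma$ through the results quoted
from \citet{cck13}. This dependence cannot be removed; see Section
\ref{sec:example}.

\section{Gaussian Approximation for Two-Sample U-Statistics}\label{sec:gauss}

We now allow a general kernel. Let $W_i=(U_i,V_i)$, $i=1,\dots,n$, be i.i.d.\
pairs, with arbitrary dependence inside a pair. Let $h(u,v)$ be a measurable
function with values in $\R^p$, put $\mu=\E h(U_1,V_2)$, and consider the
centered statistic
\[
T=\sqrt n\Big\{\frac1{n(n-1)}\sum_{i\ne k}h(U_i,V_k)-\mu\Big\}.
\]
For $w=(u,v)$ and $w'=(u',v')$ define
\begin{equation}\label{eq:gamma}
\begin{gathered}
H(w,w')=h(u,v')+h(u',v)-2\mu,\\
g(w)=\E H(w,W_1),\qquad \Gamma=\E\, g(W_1)g(W_1)^\top .
\end{gathered}
\end{equation}
Thus $g$ is the sum of the two projections of $h$, and $\E g(W_1)=0$.
Inequalities between vectors are read coordinatewise, and
\[
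\rho(S,Z)=\sup_{t\in\R^p}|\P(S\le t)-\P(Z\le t)| .
\]

\begin{theorem}\label{thm:gauss}
Suppose that $|h_j|\le B$ for all $j$ and that $\sigma^2=\min_j\Gamma_{jj}>0$.
Let $Z\sim N(0,\Gamma)$. There is an absolute constant $C$ such that, for all
$n\ge2$ and $p\ge1$,
\[
\rho(T,Z)\le CB\eps_n/\sigma .
\]
\end{theorem}

Taking $t$ with equal coordinates and using \eqref{eq:compare}, we obtain
\[
\sup_{s\in\R}\big|\P(\max_jT_j\le s)-\P(\max_jZ_j\le s)\big|
\le C(B/\sigma)\,n^{-1/8}(\log p)^7,\qquad p\ge2,
\]
which is Theorem 3.1 of \citet{cai}. (There too $p\ge2$ is understood, since the
right side vanishes at $p=1$.) The matrix $\Gamma$ may be singular, so the kernel
$(h,-h)$ gives the same result for maxima of absolute values.

The proof is in the appendix, and its idea is as follows. Replace an increment of
size $\lambda$ by a Gaussian one with nearly the same covariance. At the point
$x$, this changes the expectation of $\psi$ by at most
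$C\lambda^3\psi(x)\{1-\psi(x)\}$. But $\psi(1-\psi)$ is exactly the speed at
which $\psi$ decreases when all coordinates move up together. A translation by a
multiple of $\lambda^3$ thus outweighs the error at every $x$ simultaneously, and
we never need to know where the partial sums lie. After $n$ replacements only one
translation of order $n\lambda^3$ remains, and it is evaluated under the Gaussian
law.

\section{An Example}\label{sec:example}

One family of distributions explains both conventions of Section
\ref{sec:method}. It is not used in the proofs. Take $p=1$ and the rank kernel.
Let $U_i$ be uniform on $(0,1)$ and $V_i=U_i-\gamma$ modulo $1$, where
$0<\gamma<1$. Both losses are uniform, so $\mu=0$,
$g(W_i)=V_i-U_i=\I\{U_i<\gamma\}-\gamma$ and $\sigma^2=\gamma(1-\gamma)$.

\subsection{Case 1: small variance}

Fix $n$ and let $\gamma\to0$. With probability tending to one,
$\I\{U_i<V_k\}=\I\{U_i<U_k\}$ for all $i,k$. On this event $T=0$,
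$\wh\mu=-1/(2n)$ and every $\wh g_i=0$, so $\wh p=0$. Hence
$\P(\wh p\le\alpha)\to1$ and $\P(T\le0)-\P(Z\le0)\to1/2$. With two independent
copies as coordinates the last limit is $3/4$. Neither theorem can therefore hold
with constants free of $\sigma$.

\subsection{Case 2: bootstrap with one projection}

Let $\gamma=1/2$ and $n\to\infty$, so that $\sqrt n\wh\mu$ converges in law to
$N(0,1/4)$. If $\wh g_i$ is replaced by $n^{-1}\sum_kh(U_i,V_k)-\wh\mu$, the
bootstrap variance converges to $\operatorname{Var}(U_1)=1/12$. The rejection
probability then tends to $\Phi(\Phi^{-1}(\alpha)/\sqrt3)$, where $\Phi$ is the
standard normal distribution function, and this exceeds $\alpha$ for all
$\alpha<1/2$. Centering at $\sqrt n\wh\mu$ instead, as literally displayed in
\citet{cai}, does not restore validity. The bootstrap variance becomes
$1/12+n\wh\mu^2+o_P(1)$, and at $\alpha=\Phi(-1/2)$ the rejection probability
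tends to $\Phi(-1/3)$.

\section{Discussion}

We have obtained the Gaussian approximation and the coverage guarantee for
rank-sum model selection from a single replacement inequality. Because that
inequality tolerates a small difference of covariances, the degenerate part of
the U-statistic and the estimation of $\Gamma$ reduce to the same elementary
concentration bound.

The argument does not reach the optimal rates cited in the introduction, and it
would be interesting to know how much of that gain survives with a correction
nearly as simple as a translation. We have not considered the optional screening
step (Theorem 2.2 of \citealp{cai}) or the $V$-fold procedure.

\begin{thebibliography}{99}

\bibitem[arXiv:2612.24214(2026)]{intrinsic}
arXiv:2612.24214 (2026). Intrinsic geometry for Gaussian anti-concentration,
bootstrap and approximations. Preprint.

\bibitem[Belloni and Oliveira(2018)]{belloni}
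Belloni, A. and Oliveira, R. I. (2018). A high dimensional central limit theorem
for martingales, with applications to context tree models. arXiv:1809.02741.

\bibitem[Cai(2023)]{cai}
Cai, Z. (2023). Robust model selection with application in single-cell
multiomics data. arXiv:2305.05714.

\bibitem[Chatterjee(2005)]{chatterjee}
Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

\bibitem[Chen(2018)]{chen}
Chen, X. (2018). Gaussian and bootstrap approximations for high-dimensional
U-statistics and their applications. {\it Ann. Statist.} {\bf 46}, 642--678.

\bibitem[Chernozhukov et~al.(2013)]{cck13}
Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations
and multiplier bootstrap for maxima of sums of high-dimensional random vectors.
{\it Ann. Statist.} {\bf 41}, 2786--2819.

\bibitem[Chernozhukov et~al.(2015)]{cck15}
Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and
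anti-concentration bounds for maxima of Gaussian random vectors.
{\it Probab. Theory Related Fields} {\bf 162}, 47--70.

\bibitem[Chernozhukov et~al.(2017)]{cck17}
Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and
bootstrap in high dimensions. {\it Ann. Probab.} {\bf 45}, 2309--2352.

\bibitem[Chernozhukov et~al.(2026)]{cckk}
Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp
high-dimensional Gaussian approximations over rectangles without covariance
restrictions. arXiv:2611.21474.

\bibitem[Hall(1984)]{hall}
Hall, P. (1984). Central limit theorem for integrated square error of
multivariate nonparametric density estimators. {\it J. Multivariate Anal.}
{\bf 14}, 1--16.

\bibitem[He and Cheng(2026)]{he}
He, H. and Cheng, G. (2026). The optimal rate in the high-dimensional central
limit theorem for rectangles. arXiv:2612.19649.

\bibitem[Imai and Koike(2025)]{imai}
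Imai, S. and Koike, Y. (2025). Gaussian approximation for high-dimensional
U-statistics with size-dependent kernels. arXiv:2504.10866.

\bibitem[Lei(2020)]{lei}
Lei, J. (2020). Cross-validation with confidence. {\it J. Amer. Statist. Assoc.}
{\bf 115}, 1978--1997.

\bibitem[Lindeberg(1922)]{lindeberg}
Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der
Wahrscheinlichkeitsrechnung. {\it Math. Z.} {\bf 15}, 211--225.

\bibitem[McDiarmid(1989)]{mcdiarmid}
McDiarmid, C. (1989). On the method of bounded differences. In {\it Surveys in
Combinatorics}, 148--188. Cambridge University Press.

\bibitem[McFadden(1989)]{mcfadden}
McFadden, D. (1989). A method of simulated moments for estimation of discrete
response models without numerical integration. {\it Econometrica} {\bf 57},
995--1026.

\bibitem[Nazarov(2003)]{nazarov}
Nazarov, F. (2003). On the maximal perimeter of a convex set in $\R^n$ with
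respect to a Gaussian measure. In {\it Geometric Aspects of Functional Analysis},
Lecture Notes in Math. 1807, 169--187. Springer.

\bibitem[Su and Sun(2026)]{su}
Su, Z.-Y. and Sun, X. (2026). Optimal high-dimensional martingale CLTs over
rectangles. arXiv:2611.27929.

\end{thebibliography}

\appendix

\section{Proofs}

The letter $C$ and the constants in $O(\cdot)$ are absolute. We write
$|A|_\infty$ for the largest absolute entry of a vector or matrix. A scalar added
to a vector is added to each coordinate. Set
\[
L=\log(np),\qquad \kappa=\sqrt{2\log(2p)},\qquad
\lambda=(L/n)^{1/3},\qquad \beta=\lambda\sqrt n .
\]
Then $n\lambda^3=L$ and
$\eps_n=\kappa L/\beta=\kappa\sqrt{L\lambda}\ge\max\{1/n,\sqrt\lambda/2\}$. With
$\psi$ as in the introduction, let
\[
\pi_j(x)=e^{x_j}\psi(x),\qquad q(x)=\sum_j\pi_j(x)=1-\psi(x).
\]

We use three textbook facts.
\begin{itemize}
\item[(i)] For a centered Gaussian vector $G$ and a smooth bounded $\varphi$ with
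bounded gradient,
$\E\, G_j\varphi(G)=\sum_k\Cov(G_j,G_k)\,\E\,\partial_k\varphi(G)$.
\item[(ii)] Standard normal variables $N_1,\dots,N_p$, however dependent, satisfy
$\E\max_j|N_j|\le\kappa$.
\item[(iii)] If a function $A$ of $n$ independent variables changes by at most
$d$ when one variable is changed, then
$\P(|A-\E A|\ge s)\le2\exp\{-2s^2/(nd^2)\}$ for $s>0$ \citep{mcdiarmid}.
\end{itemize}

\subsection{Technical Lemmas}

Call a random vector $\xi\in\R^p$ \emph{admissible} if $\E\xi_j=0$ and
$\E e^{|\xi_j|}\le4$ for all $j$. A centered vector is admissible if its
coordinates are bounded by $1$, or are Gaussian with variances at most $1$.

\begin{lemma}\label{lem:swap}
There is an absolute constant $K\ge256$ with the following property. If
$\lambda\le1/K$ and $\xi,\zeta$ are admissible with
$|\Cov\xi-\Cov\zeta|_\infty\le\lambda$, then
\[
\E\psi(x+\lambda\xi+K\lambda^3)\le\E\psi(x+\lambda\zeta)
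\qquad\text{for every }x\in\R^p .
\]
\end{lemma}

\begin{proof}
Evaluate $\pi_j$ and $q$ at $x$. Let $\lambda\le1/8$ and $0\le\delta\le\lambda^2$,
and put $v=\lambda\xi+\delta$, $a_j=e^{v_j}-1$ and $y=\sum_j\pi_ja_j>-1$. By the
definition of $\psi$,
\[
\frac{\psi(x+v)}{\psi(x)}=\frac1{1+y}=1-y+y^2-\frac{y^3}{1+y}.
\]
The function $r(y)=|y|^3/(1+y)$ vanishes at $0$ and is convex on $(-1,\infty)$,
since $r''(y)=2|1-(1+y)^{-3}|$. As $y$ is a convex combination of $0$ and the
$a_j$, we have $r(y)\le\sum_j\pi_jr(a_j)$.

Let $\tau_j=|v_j|^3e^{4|v_j|}$. Since $|v_j|\le\lambda(1+|\xi_j|)$ and
$4\lambda\le1/2$, admissibility gives $\E\tau_j=O(\lambda^3)$. Taylor's formula
for the exponential gives
\[
|a_j-v_j-v_j^2/2|\le\tau_j,\qquad
|a_ja_k-v_jv_k|\le\tau_j+\tau_k,\qquad r(a_j)\le\tau_j .
\]
Moreover $\E v_j=\delta$ and $\E v_jv_k=\lambda^2\Sigma_{jk}+\delta^2$, where
$\Sigma=\Cov\xi$. The weights $\pi_j$ sum to $q$, and the weights $\pi_j\pi_k$
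sum to $q^2\le q$. Therefore
\[
\frac{\E\psi(x+\lambda\xi+\delta)}{\psi(x)}
=1-q\delta+\lambda^2\Big(\sum_{j,k}\pi_j\pi_k\Sigma_{jk}
-\frac12\sum_j\pi_j\Sigma_{jj}\Big)+O(q\lambda^3).
\]
Subtract the same formula for $\zeta$ with $\delta=0$. The two brackets differ by
at most $3q\lambda/2$, so
\[
\E\psi(x+\lambda\xi+\delta)-\E\psi(x+\lambda\zeta)
\le\psi(x)\,q\,(C_0\lambda^3-\delta)
\]
with $C_0$ absolute. Take $K=\max\{C_0,256\}$ and $\delta=K\lambda^3$, which is at
most $\lambda^2$ when $\lambda\le1/K$.
\end{proof}

\begin{lemma}\label{lem:shift}
Let $G\in\R^p$ be centered Gaussian with standard deviations $s_j\ge s>0$. For
$x\in\R^p$ and $a\ge0$,
\[
\E\psi(x+G-a)-\E\psi(x+G)\le a\kappa/s .
\]
\end{lemma}

\begin{proof}
Evaluate $\pi_j$ and $q$ at $x+G$. We have
$\partial_k\pi_j=\pi_j(\I\{j=k\}-\pi_k)$ and $\Cov(G_j,G_k)\le s_js_k$. By (ii)
and then (i),
\begin{align*}
\kappa\ge\E\sum_j\pi_j\frac{G_j}{s_j}
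&\ge\E\sum_j\pi_j\Big(s_j-\sum_ks_k\pi_k\Big)\\
&=\E\Big\{(1-q)\sum_ks_k\pi_k\Big\}\ge s\,\E\{q(1-q)\}.
\end{align*}
This holds for every $x$. The derivative of $a\mapsto\psi(z-a)$ is $q(1-q)$
evaluated at $z-a$, so integration in $a$ proves the claim.
\end{proof}

Replacing $(G,x,a)$ by $(bG,-bt,ba)$ and letting $b\to\infty$ yields Nazarov's
inequality,
\begin{equation}\label{eq:nazarov}
\P(G\le t+a)-\P(G\le t)\le a\kappa/s,\qquad t\in\R^p .
\end{equation}

\begin{lemma}\label{lem:mart}
Suppose that $\lambda\le1/K$, and let $Z\sim N(0,\Gamma)$ with
$0<\sigma^2\le\Gamma_{jj}\le1$ for all $j$. Let $\xi_1,\dots,\xi_n$ be adapted to
a filtration $(\F_i)_{i=0}^n$. Assume that, given $\F_{i-1}$, the vector $\xi_i$
is admissible with covariance matrix $\Sigma_i$, and that
\[
\P(|\Sigma_i-\Gamma|_\infty>\lambda)\le2/n^2,\qquad i=1,\dots,n .
\]
Then $S=n^{-1/2}\sum_i\xi_i$ satisfies $\rho(S,Z)\le C\eps_n/\sigma$.
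\end{lemma}

\begin{proof}
Write $Z=n^{-1/2}\sum_i\zeta_i$, where the $\zeta_i$ are i.i.d.\ $N(0,\Gamma)$ and
independent of $\F_n$. For $x\in\R^p$ let
\[
Q_i=x+\sum_{k\le i}(\lambda\xi_k+K\lambda^3)+\sum_{k>i}\lambda\zeta_k .
\]
Condition on $\F_{i-1}$ and $(\zeta_k)_{k>i}$. Use Lemma \ref{lem:swap} when
$|\Sigma_i-\Gamma|_\infty\le\lambda$, and $0\le\psi\le1$ otherwise. This gives
$\E\psi(Q_i)\le\E\psi(Q_{i-1})+2/n^2$, and summing over $i$,
\begin{equation}\label{eq:order}
\E\psi(x+\beta S+KL)\le\E\psi(x+\beta Z)+2/n .
\end{equation}
Attaching the translations to the $\zeta_k$ instead gives \eqref{eq:order} with
$S$ and $Z$ exchanged.

If $z\le0$, then $1-\psi(z-L)\le pe^{-L}=1/n$. Otherwise
$\psi(z+L)\le e^{-L}\le1/n$. Thus
\[
\psi(z+L)-1/n\le\I\{z\le0\}\le\psi(z-L)+1/n .
\]
Apply this to $z=\beta(S-t)$ and to $z=\beta(Z-t)$, and put $c=(K+1)L$. By the
two forms of \eqref{eq:order} and the monotonicity of $\psi$, both $\P(S\le t)$
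and $\P(Z\le t)$ lie between
\[
\E\psi\big(\beta(Z-t)+c\big)-3/n\quad\text{and}\quad
\E\psi\big(\beta(Z-t)-c\big)+3/n .
\]
By Lemma \ref{lem:shift} with $G=\beta Z$, these numbers differ by at most
$2c\kappa/(\beta\sigma)+6/n\le C\eps_n/\sigma$.
\end{proof}

\begin{lemma}\label{lem:cov}
Suppose that $\lambda\le1/K$. Let $A$ be a $p\times p$ matrix depending on
$W_1,\dots,W_n$. If $|\E A-\Gamma|_\infty\le8/n$, and changing one $W_k$ changes
each entry of $A$ by at most $8/n$, then
$\P(|A-\Gamma|_\infty>\lambda)\le2/n^2$.
\end{lemma}

\begin{proof}
We have $n\lambda^2=L/\lambda\ge256L$, and in particular $8/n\le\lambda/2$. By
(iii) with $s=\lambda/2$ and a union bound, the probability is at most
$2p^2e^{-n\lambda^2/128}\le2p^2e^{-2L}=2/n^2$.
\end{proof}

In both proofs below we rescale $h$ so that $B=1/16$. This leaves $\rho(T,Z)$,
$\wh p$ and $B/\sigma$ unchanged. Then $|H|_\infty\le1/4$, $|g|_\infty\le1/4$ and
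$\Gamma_{jj}\le1/16$. We may also assume $\lambda\le1/K$, since otherwise
$\eps_n/\sigma\ge K^{-1/2}$ and both bounds are trivial for large $C$.

\subsection{Proof of Theorem \ref{thm:cover}}

We use Theorem \ref{thm:gauss}, which is proved independently in the next
subsection. With $H_{ik}=H(W_i,W_k)$, the vector $\wh g_i$ is $n^{-1}\sum_kH_{ik}$
minus its average over $i$. Hence $|\wh g_i|_\infty\le1$ and
\[
\wh\Gamma=\frac1{n^3}\sum_{i,k,k'}H_{ik}H_{ik'}^\top
-\frac1{n^4}\sum_{i,k,i',k'}H_{ik}H_{i'k'}^\top .
\]
Every term has entries bounded by $1/16$. A term with distinct indices has mean
$\Gamma$ in the first sum and mean $0$ in the second. In each sum, a fraction at
most $6/n$ of the terms have a repeated index, and a fraction at most $4/n$
contain a given index. So Lemma \ref{lem:cov} applies, and the event
$E=\{|\wh\Gamma-\Gamma|_\infty\le\lambda\}$ has probability at least $1-2/n^2$.

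Let $F(s)=\P(\min_jZ_j<s)=1-\P(-Z\le-s)$ and $\eta=C\eps_n/\sigma$, with $C$ large
enough. For data in $E$, apply Lemma \ref{lem:mart} to $n$ independent
$N(0,\wh\Gamma)$ vectors, whose normalized sum has the law of $-Z^*$. Also apply
Theorem \ref{thm:gauss} to $-h$. For all $s\in\R$ we obtain
\[
\P(\min_jZ_j^*<s\mid\text{data})\ge F(s)-\eta\ \text{ on }E,\qquad
\P(\min_jT_j<s)\le F(s)+\eta .
\]
Averaging over $i\ne k$ instead of all pairs changes $\wh\mu$ by at most $2B/n$.
Since $\mu\ge0$, it follows that $\sqrt n\wh\mu\ge T-n^{-1/2}$. By
\eqref{eq:nazarov}, $F$ is Lipschitz with constant $\kappa/\sigma$. Thus, on $E$,
\[
\wh p\ge F(\min_jT_j-n^{-1/2})-\eta\ge F(\min_jT_j)-2\eta .
\]
If $\alpha+3\eta\ge1$ there is nothing to prove. Otherwise choose $s$ with
$F(s)=\alpha+3\eta$. On $E$, the inequality $\wh p\le\alpha$ forces
$\min_jT_j<s$. Therefore $\P(\wh p\le\alpha)\le\alpha+4\eta+2/n^2$, which proves
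the theorem. \qed

\subsection{Proof of Theorem \ref{thm:gauss}}

Let $f(w,w')=H(w,w')-g(w)-g(w')$. This kernel is symmetric, $|f|_\infty\le3/4$,
and $\E f(w,W_1)=0$ for every $w$. Each index belongs to $n-1$ pairs, so
\[
\sqrt n\,T=\frac1{n-1}\sum_{1\le k<i\le n}H(W_k,W_i)=\sum_{i=1}^n\xi_i,
\]
where
\[
\xi_i=g(W_i)+R_i,\qquad R_i=\frac1{n-1}\sum_{k=1}^{i-1}f(W_k,W_i).
\]
Let $\F_i$ be generated by $W_1,\dots,W_i$. Then $\E(\xi_i\mid\F_{i-1})=0$ and
$|\xi_i|_\infty\le1$, so $\xi_i$ is conditionally admissible.

Consider $\Sigma_i=\E(\xi_i\xi_i^\top\mid\F_{i-1})$, a function of
$W_1,\dots,W_{i-1}$. Given $W_i$, the terms of $R_i$ are independent and
centered. Hence
\[
|\E\Sigma_i-\Gamma|_\infty=|\E R_iR_i^\top|_\infty
\le\frac{i-1}{(n-1)^2}\le\frac2n .
\]
Changing one $W_k$ with $k<i$ moves each coordinate of $\xi_i$ by at most
$2/(n-1)\le4/n$, and so each entry of $\Sigma_i$ by at most $8/n$. Lemma
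\ref{lem:cov} gives $\P(|\Sigma_i-\Gamma|_\infty>\lambda)\le2/n^2$, and Lemma
\ref{lem:mart} gives $\rho(T,Z)\le C\eps_n/\sigma$. Undoing the rescaling proves
the theorem. \qed

\end{document}
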